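\documentclass{tlp}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\HTC{\mathit{HT}_{\#}}
\def\HTAD{\mathit{HTA}\!+\!\mathit{Defs}}
\def\Defs{\mathit{Defs}}
\def\co{\mathit{count}}
\def\atl{\mathit{Atleast}}
\def\atm{\mathit{Atmost}}
\def\start{\mathit{Start}}
\def\pr#1{\mathit{#1}}
\def\num{\overline}
\def\ar{\leftarrow}
\def\lrar{\leftrightarrow}
\def\bfx{{\bf X}}
\def\bfv{{\bf V}}
\def\bfw{{\bf W}}
\def\QQ{\mathbb{Q}}
\def\ZZ{\mathbb{Z}}
\def\NN{\mathcal{N}}
\def\BB{\mathcal{B}}
\def\II{\mathcal{I}}

\begin{document}

\title[Two Hierarchies for Logic Programs with Counting]
{Two Hierarchies\\ for Logic Programs with Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rules with the \verb|#count| aggregate can be translated into first-order
sentences that contain counting predicates, and strong equivalence can then
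be verified by deduction. A counting predicate has some number~$k$ of global
variables and counts tuples of some length~$m$. We prove two lower bounds.
First, if symbolic constants are ordered alphabetically, then predicates with
parameters bounded by $k',m'$ can represent all rules with parameters bounded
by $k,m$ if and only if $(k,m)\leq(k',m')$ lexicographically. (If their order
has type~$\omega$, then one predicate is enough.) Second, for every order and
every $k\geq1$, there are two programs whose strong equivalence follows from
the counting axioms of Fandinno and Lifschitz with~$k$ global variables, but
not from those with fewer. All aggregate atoms in these programs have the
form $\co\{E\}\leq0$. In particular, the earlier deductive system of
Lifschitz is strictly weaker than theirs even for programs with constant
bounds.
\end{abstract}

\section{Introduction}

Strongly equivalent groups of rules can be exchanged inside any logic program
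without affecting its stable models \cite{lif01}. Lifschitz \citeyear{lif22}
showed how strong equivalence can be established by deduction in the language
mini-{\sc gringo} with counting ({\sc mgc}). His translation~$\tau^*$ turns
rules into sentences about precomputed terms and integers. Aggregate atoms
become predicates $\atl$ and $\atm$, and the deductive system $\HTAD$ is used
to reason about the result. Fandinno and Lifschitz \citeyear{fl25} pointed
out that this system is too weak when the bound of an aggregate atom contains
a variable. Their stronger system~$\HTC$ describes counting by recursion.

Both systems use infinitely many counting predicates, with arbitrarily many
arguments. The language also contains addition and multiplication, which can
encode tuples and finite sets of integers. So one may hope that a small part
of this machinery would do the work of the whole. We investigate here how
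much of it is needed.

Consider the rules
\begin{equation}\label{ex1}
\mbox{\tt q(Y) :- \#count\{X1,X2 :\ mark(X1), point(X2), X2 <= X1\} = Y.}
\end{equation}
and
\begin{equation}\label{ex2}
\begin{array}l
\mbox{\tt q(Y) :- key(V1,1), key(V2,2),}\\
\qquad\qquad\mbox{\tt \#count\{X :\ mark(X), adj(X,V1), adj(X,V2)\} = Y.}
\end{array}
\end{equation}
The aggregate element in~(\ref{ex1}) counts pairs and has no global
variables. The one in~(\ref{ex2}) counts single terms and has two global
variables. Assume that symbolic constants are ordered alphabetically, as they
are in {\sc gringo} \cite{guide}. We will see that~(\ref{ex1}) cannot be
expressed by counting single terms without global variables, but that it can
be so expressed if one global variable is allowed. There is no trade in the
opposite direction: counting with one global variable cannot
express~(\ref{ex2}), however long the counted tuples are. In general, the
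counting predicates form a strict hierarchy of order type~$\omega^2$. The
assumption about the order matters. If symbolic constants are ordered first
by length, then a single counting predicate can represent all rules.

The second hierarchy concerns proofs, and it is strict for every order. For
each $k\geq1$ we exhibit three constraints that make a fourth one redundant.
The redundancy is provable in~$\HTC$, but only with the help of recursive
axioms for counting with at least~$k$ global variables. Yet the constraints
use aggregates only to say that a set is empty, and the axioms $\Defs$
describe such aggregates completely. Thus variable bounds are not the only
source of the weakness of $\HTAD$, and the recursive axioms of~$\HTC$ are not
conservative.

Sections~\ref{sec:rules} and~\ref{sec:systems} review the translation and the
deductive systems. The results on representing rules are stated in
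Section~\ref{sec:represent}, and the results on provability in
Section~\ref{sec:prove}. Section~\ref{sec:proofs} contains the proofs, and
Section~\ref{sec:rw} discusses earlier work.

\section{Review: rules with counting and their translation}\label{sec:rules}

We follow Lifschitz \citeyear{lif22}. \emph{Precomputed terms} are the
numerals~$\num n$ for integers~$n$, countably infinitely many symbolic
constants, and the symbols \emph{inf} and \emph{sup}. A total order on them
is a parameter of the language. Its endpoints are \emph{inf} and \emph{sup},
and the numerals form an interval on which the order is the usual one.

The body of an {\sc mgc} rule is a conjunction of literals, comparisons, and
\emph{aggregate atoms}
$$\co\{\bfx:{\bf L}\}\geq t,\qquad \co\{\bfx:{\bf L}\}\leq t.$$
Here $\bfx$ is a tuple of distinct variables, which we assume to be
non-empty, and~$\bf L$ is a conjunction of literals and comparisons. The
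conjunction of the two atoms is abbreviated as $\co\{\bfx:{\bf L}\}=t$. A
variable is \emph{global} in a rule if it has an occurrence outside the
\emph{aggregate elements} $\bfx:{\bf L}$. All rules are assumed to be
\emph{pure}: no member of~$\bfx$ is global. A program is a finite set of
rules. Its semantics is given by an infinitary propositional
formula~$\tau(\Pi)$, and strong equivalence of programs means strong
equivalence of these formulas.

The signature~$\sigma_0$ has the sort \emph{general} and its subsort
\emph{integer}. It consists of the precomputed terms, the operations
$+,-,\times$ on integers, the comparison symbols, and the predicate symbols
that can occur in programs.\footnote{Fandinno and Lifschitz \citeyear{fl25}
include also the absolute value. This makes no difference to our arguments.}
In formulas, $I$, $K$, $N$ are integer variables, and the other variables are
general. The signature~$\sigma_1$ contains, in addition, the \emph{counting
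predicates}
$$\atl^{\bfx;\bfv}_F,\qquad\atm^{\bfx;\bfv}_F.$$
Here $\bfx$, $\bfv$ are disjoint lists of distinct general variables, and~$F$
is a formula over~$\sigma_0$ with no other free variables. For given
values~$\bf v$ of~$\bfv$, the values of~$\bfx$ that satisfy~$F$ will be
called \emph{solutions}.

The translation~$\tau^*$ turns a rule into the universal closure of an
implication from its body to its head. It replaces
$\co\{\bfx:{\bf L}\}\geq t$ by a formula saying that
$\atl^{\bfx;\bfv}_F(\bfv,Z)$ holds for the value~$Z$ of~$t$, and it treats
$\leq$ in the same way using $\atm$. The list~$\bfv$ consists of the global
variables of~$\bf L$. The formula~$F$ is the translation of~$\bf L$, with the
variables outside $\bfx$ and~$\bfv$ quantified existentially.

A \emph{standard HT-interpretation} is given by two sets $H\subseteq T$ of
precomputed atoms. It has two worlds, \emph{here} and \emph{there}. In both,
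the domain is the set of precomputed terms, and the constants, operations and
comparisons have their intended meaning. In the world \emph{there}, formulas
are evaluated classically according to~$T$. In the world \emph{here}, they
are evaluated according to~$H$, except that an implication is required to
hold \emph{there} as well; $\neg F$ stands for $F\to\bot$. Whatever holds
\emph{here} holds also \emph{there}. A sentence is \emph{satisfied} if it
holds \emph{here}. If $H=T$ then we speak of a \emph{standard
interpretation}.

The atom $\atl^{\bfx;\bfv}_F({\bf v},r)$ holds in a world if that world has
at least~$n$ solutions for some $n\geq0$ with $\num n\geq r$. The meaning of
$\atm$ is given by
\begin{equation}\label{atmost}
\atm^{\bfx;\bfv}_F(\bfv,Y)\lrar
\neg\exists N\bigl(N>Y\land\atl^{\bfx;\bfv}_F(\bfv,N)\bigr).
\end{equation}

\section{Review: deductive systems}\label{sec:systems}

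For a precomputed term~$r$, the expressions $\exists_{\geq r}\bfx F$ and
$\exists_{\leq r}\bfx F$ denote the usual formulas over~$\sigma_0$ for ``at
least~$r$ solutions'' and ``at most~$r$ solutions.'' They are~$\top$
or~$\bot$ when the answer depends on~$r$ alone. The set $\Defs$ consists of
the universal closures of the formulas
$$\atl^{\bfx;\bfv}_F(\bfv,r)\lrar\exists_{\geq r}\bfx F,\qquad
\atm^{\bfx;\bfv}_F(\bfv,r)\lrar\exists_{\leq r}\bfx F.$$
The system $\HTAD$ is the logic of here-and-there with arithmetic
\cite{lif21} together with these axioms.

The system~$\HTC$ \cite[Section~3.1]{fl25} has additional predicates
$\start^{\bfx;\bfv}_F$. For positive~$N$, the atom $\start(\bfx,\bfv,N)$ says
that~$\bfx$ begins a lexicographically increasing sequence of~$N$ solutions.
(We drop the indices when they are clear.) The system extends intuitionistic
logic with equality by
\begin{itemize}
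\item the schemas $F\lor(F\to G)\lor\neg G$ and
  $\exists X(F\to\forall XF)$, for variables of either sort;
\item the set \emph{Std} of all true sentences over~$\sigma_0$ that contain
  no predicate symbols except comparisons;
\item the schema \emph{Ind} of induction on nonnegative integers, for all
  formulas;
\item the axioms $D_0$, which are the universal closures of
$$\begin{array}c
N\leq\num0\to\start(\bfx,\bfv,N),\qquad \start(\bfx,\bfv,\num1)\lrar F,\\[2pt]
N>\num0\to\bigl(\start(\bfx,\bfv,N+\num1)\lrar
F\land\exists{\bf U}(\bfx<{\bf U}\land\start({\bf U},\bfv,N))\bigr);
\end{array}$$
\item the axioms $D_1$, which are the universal closures of
$$\begin{array}l
\atl(\bfv,Y)\lrar\exists\bfx N(\start(\bfx,\bfv,N)\land N\geq Y),\\[2pt]
\atm(\bfv,Y)\lrar\forall\bfx N(\start(\bfx,\bfv,N)\to N\leq Y).
\end{array}$$
\end{itemize}

We use two facts from that paper. If $\tau^*(\Pi_1)\lrar\tau^*(\Pi_2)$ is
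provable in~$\HTC$, then $\Pi_1$ and~$\Pi_2$ are strongly equivalent
(Theorem~1 there). The formulas $\Defs$ are provable in~$\HTC$, and they are
the only axioms of $\HTAD$ that are not included in it (Section~5 there).

\section{Counting predicates needed for representing rules}
\label{sec:represent}

A sentence~$G$ over~$\sigma_1$ \emph{represents} a rule~$R$ if $G$ and
$\tau^*(R)$ are satisfied by the same standard HT-interpretations. Theorem~1
of Lifschitz \citeyear{lif22} asserts that the grounding of~$\tau^*(R)$ is
equivalent to~$\tau(R)$ in the infinitary logic of here-and-there extended by
the groundings of~$\Defs$. Since that logic is sound \cite{har17}, every
sentence that could take the place of~$\tau^*(R)$ in that theorem
represents~$R$.

The \emph{shape} of a counting predicate is the pair $(k,m)$, where~$k$ is
the length of~$\bfv$ and~$m$ is the length of~$\bfx$. Shapes are compared
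lexicographically. By $\sigma(k,m)$ we denote the extension of~$\sigma_0$ by
the counting predicates with $|\bfv|\leq k$ and $|\bfx|\leq m$.

For $k\geq0$ and $m\geq1$, let $R_{k,m}$ be the rule
$$q(Y)\ar\pr{key}(V_1,\num1)\land\dots\land\pr{key}(V_k,\num k)\land
\co\{X_1,\dots,X_m:{\bf L}\}=Y,$$
where $\bf L$ is
$$\pr{mark}(X_1)\land\bigwedge_{l=2}^m\bigl(\pr{point}(X_l)\land
X_l\leq X_1\bigr)\land\bigwedge_{l=1}^m\bigwedge_{i=1}^k\pr{adj}(X_l,V_i).$$
Rules~(\ref{ex1}) and~(\ref{ex2}) are $R_{0,2}$ and $R_{2,1}$. The counting
predicates in $\tau^*(R_{k,m})$ have the shape $(k,m)$. The whole family of
rules uses only five predicate symbols, each with at most two arguments.

Products of linear orders are ordered lexicographically, so that
$\QQ\times J$ results from replacing every rational number by a copy of~$J$.
Call the order on precomputed terms \emph{rich} if it has an interval that
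consists of symbolic constants and is isomorphic to $\QQ\times J$ for a
non-empty linear order~$J$.

For instance, let symbolic constants be identifiers over a finite alphabet,
ordered alphabetically and placed after the numerals. This order is rich.
Write~0 and~1 for the two least characters. The identifiers ${\tt a}u0^j$,
where $j\geq0$ and~$u$ is a non-empty string that does not end with~0, form
an interval. For each~$u$ they form a block of type~$\omega$, and the blocks
are ordered in the same way as the strings~$u$. That order is dense and has
no endpoints: for $u<u'$ and large~$j$ we have $0^j1<u<u0^j1<u'<u'1$.

\begin{theorem}\label{thm:lower}
If the order on precomputed terms is rich, then every sentence that
represents $R_{k,m}$ contains a counting predicate of shape at least $(k,m)$.
\end{theorem}

Under the alphabetical order, then, no bound on the number of arguments of
counting predicates is sufficient, even for rules built from five fixed
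predicate symbols. The next theorem shows that the lower bound is exact, and
that some assumption about the order is needed.

\begin{theorem}\label{thm:upper}
(a) For any order, a rule with at most~$k$ global variables in each aggregate
element is represented by a sentence over $\sigma(k+1,1)$.

(b) If the symbolic constants have order type~$\omega$, then there is a
counting predicate of shape $(1,1)$ such that every rule is represented by a
sentence containing no other counting predicate.
\end{theorem}

The two theorems determine the relative expressive power of all
signatures~$\sigma(k,m)$:

\begin{corollary}
Assume that the order is rich, and let $k,k'\geq0$ and $m,m'\geq1$. All rules
that~$\tau^*$ translates into $\sigma(k,m)$ are represented by sentences over
$\sigma(k',m')$ iff $(k,m)\leq(k',m')$.
\end{corollary}

\section{Counting predicates needed in proofs}\label{sec:prove}

Let $\HTC^k$ be the system obtained from~$\HTC$ by keeping $D_0$ and~$D_1$
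only for predicates with $|\bfv|\leq k$ and adding all of $\Defs$. There is
no restriction on~$\bfx$, on~$F$, or on induction. In terms of provable
formulas,
$$\HTAD\ \subseteq\ \HTC^0\ \subseteq\ \HTC^1\ \subseteq\ \HTC^2\
\subseteq\ \cdots,$$
and the union of this sequence is~$\HTC$.

Let $k\geq1$, let $\bfv$ and~$\bfw$ be lists of~$k$ variables, and let
$C(X,\bfv)$ stand for
$$\pr{adj}(X,V_1)\land\pr{key}(V_1,\num1)\land\dots\land
\pr{adj}(X,V_k)\land\pr{key}(V_k,\num k).$$
Program~$\Pi_k$ consists of three constraints:
\begin{align}
\ar{}&\pr{link}(X,Y)\land C(X,\bfv)\land C(Y,\bfw)\land C(X',\bfv)
  \land X<X'\notag\\
&\land\co\{Y':\pr{link}(X',Y')\land C(Y',\bfw)\land Y<Y'\}\leq\num0,
  \label{p1}\\[3pt]
\ar{}&\pr{first}(Z)\land C(Z,\bfw)\land
  \co\{X,Y,\bfv:Z<Y\land C(Y,\bfw)\notag\\
&\qquad\qquad\land\pr{link}(X,Y)\land\pr{first}(X)\land C(X,\bfv)\}\leq\num0,
  \label{p2}\\[3pt]
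\ar{}&\pr{rank}(X,U)\land C(X,\bfv)\land C(Y,\bfv)\land X<Y\notag\\
&\land\co\{U':\pr{rank}(Y,U')\land\num0\leq U'\land U'<U\}\leq\num0.
  \label{p3}
\end{align}
Program $\Pi'_k$ is obtained from it by adding the constraint
\begin{equation}\label{p4}
\ar\pr{first}(X)\land C(X,\bfv)\land\pr{rank}(X,U)\land U+\num1>\num0.
\end{equation}
The comparison at the end holds exactly when~$U$ is a nonnegative integer.

Think of the set $\{X:C(X,\bfv)\}$ as a chain. By~(\ref{p1}), if~$X$ is
linked to~$Y$ then a chain continues at least as far after~$Y$ as a chain
does after~$X$. Together with~(\ref{p2}), this implies that a chain never
ends after an element satisfying \emph{first}. By~(\ref{p3}), it does end
after an element that has a nonnegative integer rank. Hence~(\ref{p4}) is
redundant.

\begin{theorem}\label{thm:proofs}
For any order on precomputed terms and any $k\geq1$, the programs $\Pi_k$
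and~$\Pi'_k$ are strongly equivalent, and the formula
$\tau^*(\Pi_k)\lrar\tau^*(\Pi'_k)$ is provable in $\HTC^k$ but not in
$\HTC^{k-1}$.
\end{theorem}

In particular, none of these equivalences is provable in $\HTAD$, even if
\emph{Std} and \emph{Ind} are added. The bound in every aggregate atom
is~$\num0$, so that $\Defs$ can be used to eliminate all counting predicates
from the equivalence. Consequently $\HTC^k$ proves a sentence
over~$\sigma_0$ that $\HTC^{k-1}$ does not prove.

The last theorem shows that the collapse described in
Theorem~\ref{thm:upper}(b) cannot be verified in~$\HTC$.

\begin{theorem}\label{thm:noverify}
For any order on precomputed terms, if~$G$ is a sentence over~$\sigma_1$ such
that $G\lrar\tau^*(R_{k,m})$ is provable in~$\HTC$, then~$G$ contains a
counting predicate of shape at least $(k,m)$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

We write $\equiv_d$ for agreement on formulas of quantifier depth at
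most~$d$. For a finite relational signature, this relation holds iff
Duplicator wins the $d$-round Ehrenfeucht--Fra\"\i ss\'e game. On tuples of a
given length it has finitely many classes, and each class is defined by a
formula of depth at most~$d$. For these facts and for {\L}o\'s's theorem on
ultraproducts, see Hodges \citeyear{hod93}.

Fix $k\geq0$, and let $c=(k+1)^{k+1}$. Both lower bounds are based on a
structure in which $k$ parameters can define a large finite set, but fewer
parameters cannot.

Let $w=w_1\dots w_n$ be a non-empty binary word. The structure $M(w)$
consists of all possible rows and columns of a rational $n\times k$ matrix:
\begin{itemize}
\item a \emph{row} is a pair $(j,a)$, where $1\leq j\leq n$ and $a\in\QQ^k$;
  its \emph{position} is~$j$, and it has the \emph{entry} $a_i$ in the cell
  $(j,i)$;
\item a \emph{column} is a pair $(i,b)$, where $1\leq i\leq k$ and
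  $b\in\QQ^n$; its \emph{index} is~$i$, and it has the entry $b_j$ in the
  cell $(j,i)$.
\end{itemize}
The row $(j,a)$ is \emph{marked} if $w_j=1$, and it \emph{meets} the column
$(i,b)$ if $a_i=b_j$. Rows precede columns, and each of the two groups is
ordered lexicographically. The relations of $M(w)$ are the order, the
relation of meeting, the set of rows, the set of marked rows, and the sets of
columns of each index.

The structure $Q(w)$ has the domain $M(w)\times\QQ$, which is a countable
dense order without endpoints. Its element $(\mu,t)$ inherits its entries,
and its position or index, from~$\mu$. It is a \emph{point} if~$\mu$ is a row
and $t=0$, and it is a \emph{key} if~$\mu$ is a column. A point is marked if
its row is marked. A point is \emph{adjacent} to a key if its row meets the
column of the key. The relations of $Q(w)$ are the order, adjacency, the set
of points, the set of marked points, and the sets of keys of each index.

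A tuple $v_1,\dots,v_k$ is \emph{full} if each $v_i$ is a key of index~$i$.
The points adjacent to all its members form its \emph{fiber}. The fiber
contains exactly one point in each position. By ${\bf v}^0$ we denote the
full tuple in which all entries and all second components are~0.

A \emph{symmetry} is an automorphism of $Q(w)$ that preserves the positions
of points. For $S\subseteq Q(w)$, let $\pr{Fix}(S)$ be the set of elements
fixed by all symmetries that fix~$S$ pointwise.

\begin{lemma}\label{lem:fix}
(a) If $|S|\leq k$ and $S$ contains no key of some index $i\leq k$, then
$|\pr{Fix}(S)|\leq|S|\,(k+1)^k\leq c$.

(b) If $S$ is the set of members of a full tuple, then $\pr{Fix}(S)$ is the
union of~$S$ and the fiber of that tuple.

(c) Every full tuple is mapped to ${\bf v}^0$ by some symmetry.
\end{lemma}

\begin{proof}
There are symmetries of two kinds. We can apply an increasing bijection
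of~$\QQ$ to one copy $\{\mu\}\times\QQ$, provided that it fixes~0 if~$\mu$ is
a row. We can also choose a cell and apply an increasing bijection of~$\QQ$
to the entries in that cell of all rows and columns at once. Translations of
these two kinds give~(c).

Symmetries of the first kind show that every member of
$\pr{Fix}(S)\setminus S$ is a point. Let $(j,a)$ be the row of such a point.
Symmetries of the second kind show that each~$a_i$ is the entry of some
member of~$S$ in the cell $(j,i)$. In case~(b), this means that the point
belongs to the fiber. Conversely, a point of the fiber is determined by~$S$
and its position, so that it is fixed.

In case~(a), take the missing index~$i$. A member of~$S$ with an entry in the
cell $(j,i)$ must have position~$j$. So there are at most $|S|$ possibilities
for~$j$, and for each of them at most $k^k$ possibilities for~$a$. Since
$k\geq1$ here, $|S|(1+k^k)\leq|S|(k+1)^k$.
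\end{proof}

Symmetries preserve the lexicographic order of tuples. Consequently,
\begin{equation}\label{obs}
\parbox{0.85\textwidth}{if a finite set of tuples of the same length is
invariant under all symmetries fixing~$S$ pointwise, then all members of
these tuples belong to $\pr{Fix}(S)$.}
\end{equation}

An \emph{underlining} of~$w$ is obtained by underlining some of its letters,
possibly none. For an underlining~$z$ of~$w$, let $M(z)$ be $M(w)$ with the
following distinguished elements: the~$k$ zero columns, and the zero rows in
the underlined positions, from left to right. Let $Q(z)$ be $Q(w)$ with the
corresponding elements $(\mu,0)$ distinguished. These are ${\bf v}^0$ and the
points of its fiber in the underlined positions. Write $z\sim_d z'$ if $z$
and~$z'$ have equally many underlined letters and $M(z)\equiv_dM(z')$.

\begin{lemma}\label{lem:comp}
The relation $\sim_d$ is compatible with concatenation. If $z\sim_dz'$ then
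$Q(z)\equiv_dQ(z')$.
\end{lemma}

\begin{proof}
A row of $M(z_1z_2)$ is a row of $M(z_1)$ or a row of $M(z_2)$. A column of
$M(z_1z_2)$ is a pair of columns of the same index, one from each factor.
Duplicator answers a row in the game for its factor, and she answers a column
in both games. She wins, because pairs of columns are ordered
lexicographically, and a row meets a pair iff it meets the component from its
own factor.

For the second claim, she answers $(\mu,t)$ by $(\mu',t')$, where~$\mu'$ is
her answer to~$\mu$. By density, she can choose~$t'$ so as to preserve its
order relative to~0 and to the earlier moves in the same copy of~$\QQ$.
\end{proof}

Let $\nu(w)$ be the sum of $j^{m-1}$ over all~$j$ such that $w_j=1$.

\begin{lemma}\label{lem:words}
For any $d\geq0$ and $m\geq1$ there are binary words $w$, $w'$ such that
$\nu(w)\neq\nu(w')$, but every $\sim_d$-class with fewer than~$m$ underlined
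letters contains as many underlinings of~$w$ as of~$w'$. In particular,
$w\sim_dw'$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:comp}, the $\sim_d$-classes form a semigroup. The classes
without underlined letters form a finite subsemigroup. Choose $s\geq1$ such
that $u^s\sim_du^{2s}$ for all non-empty binary words~$u$, and let
$$\alpha=(0^{2s}1^s)^s,\qquad\beta=(0^s1^{2s})^s.$$
These words belong to the same class~$e$, and $e^2=e$. They have the same
length and different numbers of ones. Define
$$u_0=\alpha^m\alpha\,\alpha^m,\quad v_0=\alpha^m\beta\,\alpha^m,\quad
u_{j+1}=u_jv_j,\quad v_{j+1}=v_ju_j,$$
and take $w=u_{m-1}$, $w'=v_{m-1}$.

Consider the ring of integer linear combinations of classes, with an identity
adjoined. Let $\mathcal A_j$ ($j\geq1$) be the ideal spanned by the classes
with at least~$j$ underlined letters; then
$\mathcal A_i\mathcal A_j\subseteq\mathcal A_{i+j}$. Let $\pi(u)$ be the sum
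of the classes of all underlinings of~$u$, so that $\pi(uv)=\pi(u)\pi(v)$. We
need to show that $\pi(w)-\pi(w')\in\mathcal A_m$. Calculations in the rest
of this paragraph and in the next are modulo~$\mathcal A_m$. Let
$E=\pi(\alpha)$ and $\varepsilon=1-(1-E)^m$. Since $E-e\in\mathcal A_1$, we
have $E-E^2\in\mathcal A_1$, and therefore $E^m(1-E)^m=0$. It follows that
$$\varepsilon E^m=E^m\varepsilon=E^m,\qquad\varepsilon-e\in\mathcal A_1.$$

Let $x_j=\pi(u_j)$ and $y_j=\pi(v_j)$. The words $u_j$, $v_j$ begin and end
with~$\alpha^m$, so that~$\varepsilon$ is a two-sided identity for $x_j$
and~$y_j$. They belong to the class~$e$, so that $x_j-\varepsilon$ and
$y_j-\varepsilon$ are in~$\mathcal A_1$. Hence
$$x_{j+1}-y_{j+1}=x_jy_j-y_jx_j
=(x_j-y_j)(y_j-\varepsilon)-(y_j-\varepsilon)(x_j-y_j).$$
By induction, $x_j-y_j\in\mathcal A_{j+1}$ for all $j<m$, as required.

Finally, let $f_u(\xi)$ be the sum of $\exp(i\xi)$ over the positions~$i$ of
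ones in~$u$. Then
$$f_w(\xi)-f_{w'}(\xi)=\bigl(f_{u_0}(\xi)-f_{v_0}(\xi)\bigr)
\prod_{j=0}^{m-2}\bigl(1-\exp(|u_j|\,\xi)\bigr).$$
The first factor does not vanish at~0, and each of the others has a simple
zero there. So the derivative of order $m-1$ at~0 is different from~0. That
derivative is $\nu(w)-\nu(w')$.
\end{proof}

Below we deal with domains that contain an interval of the form $Q\times J$.
The \emph{trace} of a tuple from such a domain is the list of the first
components of those members that lie in the interval. The \emph{pattern} of
the tuple is the result of replacing these first components by blanks. A
tuple is determined by its trace and its pattern.

\medskip\noindent\emph{Proof of Theorem~\ref{thm:lower}}

\noindent
Let $G$ be a sentence in which all counting predicates have shapes less than
$(k,m)$. We will find two standard interpretations that agree on~$G$ and
disagree on $\tau^*(R_{k,m})$.

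Let $d_0$ bound the quantifier depths of the subscripts~$F$ in~$G$, and
let~$l_0$ bound the lengths of the lists~$\bfx$. Let
$d_1=d_0+l_0(c^{l_0}+1)$, and let~$d$ be the sum of~$d_1$ and the quantifier
depth of~$G$. Take $w$, $w'$ from Lemma~\ref{lem:words}.

Choose an interval $\QQ\times J$ as in the definition of a rich order. By
shrinking it, we can assume that it contains no constant that occurs in~$G$
or in its subscripts. Fix $j_0\in J$. To define the first interpretation,
identify~$\QQ$ with $Q(w)$ by an order isomorphism, and let $(x,j_0)$ play
the part of~$x$. Interpret \emph{point}, \emph{mark} and \emph{adj} by the
relations of $Q(w)$. Let $\pr{key}(v,\num i)$ mean that~$v$ is a key of
index~$i$, let~$q$ hold for $\num{\nu(w)}$ only, and let all other program
predicates be empty. The second interpretation is defined from $Q(w')$ in the
same way, except that~$q$ still holds for $\num{\nu(w)}$ only.

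For any full tuple, the aggregate element of $R_{k,m}$ has $\nu(w)$ solutions
in the first interpretation and $\nu(w')$ in the second. So the first
satisfies $\tau^*(R_{k,m})$, and the second does not.

Call two tuples, one from each interpretation, \emph{$i$-similar} if they
have the same pattern and their traces are $\equiv_i$-equivalent in $Q(w)$
and $Q(w')$. If $i>0$, then any element appended to one of them can be
matched on the other side so that the results are $(i-1)$-similar. Similar
tuples satisfy the same atomic formulas over~$\sigma_0$ whose constants lie
outside the interval. Hence $d_0$-similar tuples agree on all subscripts~$F$.

\emph{Claim.} For any counting predicate in~$G$, $d_1$-similar values
of~$\bfv$ give the same number of solutions, finite or infinite.

The claim implies that $d_1$-similar tuples agree on all atomic subformulas
of~$G$. The empty tuples are $d$-similar by Lemmas~\ref{lem:comp}
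and~\ref{lem:words}. So it will follow that the two interpretations agree
on~$G$.

To prove the claim, let ${\bf s}$, ${\bf s}'$ be the traces of the two values
of~$\bfv$. For $l\leq|\bfx|$ and a $\equiv_{d_0}$-class~$\theta$, let
$n_\theta$ be the number of tuples ${\bf y}\in Q(w)^l$ with
$({\bf y},{\bf s})\in\theta$. Define $n'_\theta$ similarly for $Q(w')$
and~${\bf s}'$. Whether a tuple is a solution depends only on its pattern and
on the class of $({\bf y},{\bf s})$, where~$\bf y$ is its trace, and the
dependence is the same on both sides. It is therefore sufficient to show that
$n_\theta=n'_\theta$.

\emph{Case~1:} $\bf s$ contains no key of some index $i\leq k$. Then the same
is true for~${\bf s}'$. Both tuples have at most~$k$ members. By~(\ref{obs})
and Lemma~\ref{lem:fix}(a), each of $n_\theta$, $n'_\theta$ is either
infinite or at most~$c^l$. For $n\leq c^l+1$, the condition $n_\theta\geq n$
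is expressed by a formula of depth at most~$d_1$. Hence $n_\theta=n'_\theta$.

\emph{Case~2:} $\bf s$ contains keys of all indices $1,\dots,k$. (This is the
only case if $k=0$.) Then $|\bfv|=k$, and consequently $l<m$. After permuting
$\bf s$ and~${\bf s}'$ in the same way and using Lemma~\ref{lem:fix}(c), we
can assume that both are~${\bf v}^0$.

Suppose that some~$\bf y$ counted on one side has a member outside
${\bf v}^0$ and its fiber. This condition is expressed by a formula of depth
at most~$d_1$, so that it holds on the other side too. By~(\ref{obs}) and
Lemma~\ref{lem:fix}(b), both numbers are infinite.

Otherwise, every~$\bf y$ that is counted is described uniquely by two pieces
of data. One is an underlining~$z$, which shows the positions of the points
in~$\bf y$; it has fewer than~$m$ underlined letters. The other is a list
that specifies, for each member of~$\bf y$, which distinguished element of
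$Q(z)$ it equals. For a fixed list, whether $({\bf y},{\bf v}^0)$ belongs
to~$\theta$ depends only on the $\sim_d$-class of~$z$, by
Lemma~\ref{lem:comp}. So $n_\theta=n'_\theta$ by Lemma~\ref{lem:words}.

\medskip\noindent\emph{Proof of Theorem~\ref{thm:upper}}

\noindent
In view of~(\ref{atmost}), it is sufficient to find a formula over the
required signature that has the same truth value as
$\atl^{\bfx;\bfv}_F(\bfv,Y)$ in both worlds of every standard
HT-interpretation. Let~$\bfx$ be $X_1,\dots,X_m$.

Fix an arithmetically definable coding of finite sets of $m$-tuples of
integers by integers. Let $\pr{Mem}(K,{\bf I})$ and $\pr{Card}(K,N)$ say that
the set coded by~$K$ contains~$\bf I$ and that it has~$N$ members. Suppose
that a formula $\pr{Code}(Z,I)$ defines a one-to-one integer-valued function
on the terms that occur in solutions. Then the formula
\begin{equation}\label{code}
\exists KN\Bigl(N\geq Y\land\pr{Card}(K,N)\land
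\forall{\bf I}\Bigl(\pr{Mem}(K,{\bf I})\to
\exists\bfx\bigl(F\land\textstyle\bigwedge_l\pr{Code}(X_l,I_l)\bigr)
\Bigr)\Bigr),
\end{equation}
read classically, has the meaning of $\atl(\bfv,Y)$.

For part~(b), use $\atl^{X;V}_{F_0}$, where $F_0$ is
$X\leq V\land\neg\exists I(X=I)$. Let the code of~$\num n$ be~$2n$, and let
the code of \emph{sup} be~1. For any other term~$v$, the formula $F_0$ has a
finite positive number~$j$ of solutions, and~$j$ determines~$v$; let its code
be $2j+1$. This function is definable from $\atl^{X;V}_{F_0}$. The formulas
\emph{Code}, \emph{Mem}, \emph{Card} behave classically and identically in
the two worlds. So~(\ref{code}) is as required.

For part~(a), let~$A$ be $\exists\bfx(F\land\bigvee_lZ=X_l)$, and let
$$\pr{Many}(N)\ \hbox{ be }\ \atl^{Z;\bfv}_A(\bfv,N),\qquad
\pr{Rk}(U,N)\ \hbox{ be }\ \atl^{Z;\bfv,U}_{A\land Z\leq U}(\bfv,U,N).$$
These are formulas over $\sigma(k+1,1)$. In each world, $A$ holds for the
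terms that occur in the solutions of that world. If
$\forall N\,\pr{Many}(N)$, then there are infinitely many solutions, and
$\atl(\bfv,Y)$ amounts to $\exists N(N\geq Y)$. Otherwise,
$\pr{Rk}(U,I)\land\neg\pr{Rk}(U,I+\num1)$, read classically, can serve as
$\pr{Code}(U,I)$.

Combining the two cases, we obtain a formula~$\Phi$ built by $\land$, $\neg$,
$\exists$ from \emph{basic} formulas: instances of $F$, \emph{Many},
\emph{Rk}, and comparisons. In either world, $\Phi$ has the truth value of
$\atl(\bfv,Y)$ provided that the connectives outside its basic formulas are
read classically. It remains to enforce this reading in the world
\emph{here}.

We use the translation of Friedman \citeyear{fri78}. Let~$F'$ be~$F$ with
fresh variables~$\bfx'$ in place of~$\bfx$. Form~$\Phi'$ from~$\Phi$ by
replacing every basic formula~$B$ by $B\lor F'$, and every negation
$\neg\Psi$ outside basic formulas by $\Psi\to F'$. Suppose that~$F'$ holds
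\emph{there} but not \emph{here}. By induction on~$\Phi$, the formula~$\Phi'$
holds \emph{there}, and it holds \emph{here} iff $\Phi$ is classically true
\emph{here}. Now consider
\begin{equation}\label{fr}
\neg\neg\Phi\land\forall\bfx'(F'\lor\neg F'\lor\Phi').
\end{equation}
In both worlds, the first conjunct says that $\atl(\bfv,Y)$ holds
\emph{there}. The second conjunct is always true \emph{there}. If the two
worlds have the same solutions, then it is true \emph{here} as well, and
$\atl(\bfv,Y)$ has the same value in both worlds. If they do not, then the
second conjunct holds \emph{here} iff $\atl(\bfv,Y)$ holds \emph{here}, and
in that case the first conjunct holds too. So~(\ref{fr}) is as required.

\begin{lemma}\label{lem:insert}
For any order on precomputed terms and any finite subset~$\Sigma$ of Std, one
can insert an interval $\QQ\times J$ of new symbolic constants, with~$J$
countable and non-empty, so that the numerals remain contiguous and all
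sentences in~$\Sigma$ remain true.
\end{lemma}

\begin{proof}
Let~$d$ bound the quantifier depths of the sentences in~$\Sigma$. There is an
infinite monotone sequence $s_0,s_1,\dots$ of symbolic constants. Assume that
it increases; the other case is symmetric. After dropping finitely many
members, the union~$L$ of the intervals $[s_i,s_{i+1})$ contains no numerals
and no constants from~$\Sigma$. Color each pair $i<j$ by the $\equiv_d$-class
of the order $[s_i,s_j)$. By Ramsey's theorem, we can pass to a subsequence
in which all intervals $[s_i,s_{i+1})$ are $\equiv_d$-equivalent to one of
them,~$L_0$.

Ordered sums and products preserve~$\equiv_d$, and~$\omega$ is elementarily
equivalent to $\omega+\QQ\times\ZZ$ \cite{ros82}. With $J=\ZZ\times L_0$, we
get
$$L\ \equiv_d\ \omega\times L_0\ \equiv_d\ (\omega+\QQ\times\ZZ)\times L_0
\ \equiv_d\ L+\QQ\times J.$$
Insert $\QQ\times J$ immediately after~$L$. Duplicator plays according to
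this equivalence inside the modified interval and copies all other moves.
This shows that the sentences in~$\Sigma$ remain true.
\end{proof}

Now let $k\geq1$, and fix $\Sigma$ and~$J$ as in Lemma~\ref{lem:insert}.
Let~$P$ be the original set of precomputed terms. The \emph{background
structure}~$\NN$ has the disjoint union of~$P$ and~$J$ as its domain, and it
has a symbol for every relation on that domain.

For $n\geq1$, the structure $\BB_n$ consists of~$\NN$ and the ordered sum
$$Q_n=Q(0^n)+Q(0^{n-1})+\dots+Q(0^1).$$
The summands are called \emph{levels} $0,\dots,n-1$, and they keep their own
relations. Background elements are assigned level~0. The structure has a
unary predicate for each level $\ell\geq0$ (empty if $\ell\geq n$) and three
more relations:
\begin{itemize}
\item $\pr{first}(x)$: $x$ is a point in position~1;
\item $\pr{link}(x,y)$: for some $\ell$ and~$j$, $x$ is a point of level
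  $\ell+1$ in position~$j$, and~$y$ is a point of level~$\ell$ in
  position~$j+1$;
\item $\pr{rank}(x,u)$: for some~$j$, $x$ is a point of level~0 in
  position~$j$, and $u=\num{n-j}$.
\end{itemize}
Let~$\BB$ be the ultraproduct of the structures~$\BB_n$ modulo a nonprincipal
ultrafilter. Its background part is an elementary extension~$\NN^*$ of~$\NN$,
with the domain $P^*\cup J^*$. Let~$\BB'$ be the substructure of~$\BB$ formed
by the elements that satisfy one of the level predicates $0,1,2,\dots$. It
consists of~$\NN^*$ and a dense order~$Q'$ without endpoints.

\begin{lemma}\label{lem:model}
(a) Every subset of~$\NN^*$ that is definable with parameters in~$\BB'$ is
definable with parameters in~$\BB$.

(b) If $S\subseteq Q'$ and $|S|<k$, then among any $c+1$ distinct elements
of~$Q'$ there is one that is moved by an automorphism of~$\BB'$ fixing~$S$
and~$\NN^*$ pointwise.
\end{lemma}

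\begin{proof}
(a) Let the set be defined by a formula of depth~$d$ with parameters~$\bf b$
of levels at most~$s$. Restrict the signature to the symbols of this formula,
the predicate for the background, and the predicates for the levels up to
$s+2^{d+1}$. We show that for all $a,a'\in\NN^*$,
$$(\BB,a,{\bf b})\equiv_d(\BB,a',{\bf b})\quad\hbox{implies}\quad
(\BB',a,{\bf b})\equiv_d(\BB',a',{\bf b}).$$
It will follow that the set is a finite union of classes definable in~$\BB$.

In the game on~$\BB'$, Duplicator keeps two numbers $\lambda<\rho$, initially
$s$ and $s+2^{d+1}$. Each pair of elements in play is either \emph{low} or
\emph{high}. Low pairs have levels at most~$\lambda$ and come from her winning
strategy for~$\BB$. A high pair consists of the same element twice, of level
at least~$\rho$. If Spoiler picks an element of level at most
$(\lambda+\rho)/2$, then she answers by the strategy for~$\BB$ and
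raises~$\lambda$ to this midpoint. Her answer has the same level, so that it
belongs to~$\BB'$. Otherwise she copies his move and lowers~$\rho$ to the
midpoint.

At the end, $\rho-\lambda=2$. The only relation that can connect a low
element with a high one is the order on~$Q'$, and there the low element is
always smaller. So Duplicator wins.

(b) A choice of one symmetry for each level, extended by the identity
on~$\NN$, is an automorphism of~$\BB_n$. Apply Lemma~\ref{lem:fix}(a) to each
level and add up the bounds. We see that assertion~(b) holds for $\BB_n$
and~$Q_n$. Now represent the members of~$S$ and the $c+1$ given elements by
sequences. For almost all~$n$, some automorphism~$g_n$ of~$\BB_n$ fixes~$\NN$
and the representatives of~$S$ and moves the representative of one of the
given elements. We can assume that it is the same element for almost all~$n$.
The ultraproduct of the maps~$g_n$ preserves levels, and its restriction
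to~$\BB'$ is the required automorphism.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:proofs}}

\noindent
\emph{Provability.} We derive the translation of~(\ref{p4}) from
$\tau^*(\Pi_k)$, using classical logic at first. By $\Defs$, each constraint
of~$\Pi_k$ says that its aggregate element has a solution whenever the rest
of its body holds. Let $\start$ be $\start^{X;\bfv}_{C(X,\bfv)}$. By~$D_0$,
$\start(X,\bfv,N)$ implies $C(X,\bfv)$ for $N\geq1$. We prove the following
formulas by induction on $N\geq1$, with all other variables quantified
universally:
\begin{align}
\pr{link}(X,Y)\land C(Y,\bfw)\land\start(X,\bfv,N)&\to\start(Y,\bfw,N),
  \label{i1}\\
\pr{first}(Z)\land C(Z,\bfw)&\to\start(Z,\bfw,N),\label{i2}\\
\pr{rank}(X,I)\land I\geq\num0\land\start(X,\bfv,N)&\to N\leq I+\num1.
  \label{i3}
\end{align}
For $N=1$ all three are immediate.

For~(\ref{i1}), assume the antecedent with $N+1$. By~$D_0$, there is $X'>X$
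with $\start(X',\bfv,N)$. Constraint~(\ref{p1}) gives $Y'>Y$ with
$\pr{link}(X',Y')$ and $C(Y',\bfw)$. By the induction hypothesis,
$\start(Y',\bfw,N)$, and consequently $\start(Y,\bfw,N+\num1)$.

For~(\ref{i2}), take $X$, $Y$, $\bfv$ as provided by~(\ref{p2}). The
induction hypothesis gives $\start(X,\bfv,N)$, and~(\ref{i1}) gives
$\start(Y,\bfw,N)$. Since $Z<Y$, we get $\start(Z,\bfw,N+\num1)$.

For~(\ref{i3}), assume the antecedent with $N+1$, and take $Y>X$ with
$\start(Y,\bfv,N)$. Constraint~(\ref{p3}) gives~$U'$ with $\pr{rank}(Y,U')$
and $0\leq U'<I$. By \emph{Std}, $U'$ is an integer. By the induction
hypothesis, $N\leq U'+1\leq I$.

Formulas~(\ref{i2}) and~(\ref{i3}), with $N=I+2$, refute the body
of~(\ref{p4}).

The use of classical logic can be eliminated. The schema
$\exists X(F\to\forall XF)$ implies $\forall X\neg\neg F\to\neg\neg\forall XF$.
In the presence of the latter schema, Glivenko's theorem extends to predicate
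logic: the double negation of every classically derivable sentence is
derivable \cite{gab72}. The translation of~(\ref{p4}) is intuitionistically
equivalent to a negation, and hence to its own double negation. So
$\tau^*(\Pi_k)\lrar\tau^*(\Pi'_k)$ is provable in~$\HTC^k$. By the facts
quoted in Section~\ref{sec:systems}, the two programs are strongly
equivalent.

\smallskip
\emph{Unprovability.} Suppose that the equivalence has a derivation in
$\HTC^{k-1}$. Let~$\Sigma$ be the set of axioms from \emph{Std} used in it,
and construct~$\BB'$ as above. We will define a classical
interpretation~$\II$ that satisfies $\tau^*(\Pi_k)$ and all axioms used in
the derivation, but not $\tau^*(\Pi'_k)$. This contradicts the soundness of
classical logic.

\emph{Step~1: the signature $\sigma_0$.} The domain of~$\II$ is
$P^*\cup(Q'\times J^*)$. The interval $Q'\times J^*$ is inserted at the place
chosen in Lemma~\ref{lem:insert}, which is described by a unary relation
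of~$\NN$. The integers and their operations are those of~$\NN^*$, and every
precomputed term denotes itself. Fix $j_0\in J$, and let $(x,j_0)$ play the
part of $x\in Q'$. Interpret \emph{adj}, \emph{key}, \emph{first},
\emph{link}, \emph{rank} by the relations of~$\BB'$, and let the other
program predicates be empty.

The order and the arithmetic of~$\II$ are defined in the disjoint union
of~$\NN^*$ and $(Q',<)$. The same formulas define the enlarged structure of
Lemma~\ref{lem:insert} in the disjoint union of~$\NN$ and $(\QQ,<)$. The two
unions are elementarily equivalent, because their parts are. Hence~$\II$
satisfies~$\Sigma$.

An element of~$\II$ is an element of~$\BB'$ or a pair of such elements. In
this sense, all relations introduced so far are definable in~$\BB'$, and so
will be those introduced below. Thus any set of integers defined with
parameters in~$\II$ is definable in~$\BB'$, and by Lemma~\ref{lem:model}(a)
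also in~$\BB$. By {\L}o\'s's theorem, induction holds for such sets.
Hence~$\II$ will satisfy \emph{Ind}.

\emph{Step~2: Start with fewer than~$k$ global variables.} Consider
$\start^{\bfx;\bfv}_F$ with $|\bfv|<k$, and values~$\bf v$ of~$\bfv$. Call a
solution~$\bf x$ \emph{wide} if more than~$c$ elements of~$Q'$ occur in the
traces of the solutions ${\bf u}\geq{\bf x}$. This is a first-order property
of $\bf x$ and~$\bf v$ in~$\BB'$.

We claim that every wide solution~$\bf x$ is followed by a greater wide
solution. By Lemma~\ref{lem:model}(b), there is an automorphism~$g$ that
fixes~$\NN^*$ and the trace of~$\bf v$ and moves a member of the trace of some
solution ${\bf u}\geq{\bf x}$. It induces an automorphism of the
$\sigma_0$-structure~$\II$ fixing~$\bf v$, so that it maps solutions to
solutions. Replacing~$g$ by its inverse if necessary, we have
$${\bf x}\leq{\bf u}<g{\bf u}<g^2{\bf u}<\cdots.$$
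Since~$g$ is increasing on~$Q'$, the element that it moves has an infinite
orbit. So~$g{\bf u}$ is wide.

For the remaining solutions we use coded sequences. A \emph{name} is either a
member of~$P^*$ or a pair $(h,j)$, where $1\leq h\leq c$ and $j\in J^*$.
Relative to a list $q_1,\dots,q_c$ of elements of~$Q'$, a member of~$P^*$
denotes itself, and $(h,j)$ denotes $(q_h,j)$. In the countable
structure~$\NN$, fix a coding of finite sequences of tuples of names by
numerals. The relations that describe the length and the members of a coded
sequence belong to the signature of~$\NN$. In~$\NN^*$ they describe sequences
whose length may be nonstandard. By {\L}o\'s's theorem, coded sequences
include all sequences of length~1. They are closed under removing the first
member, under adding a new first member, and under changing the numbers~$h$
according to any map from $\{1,\dots,c\}$ to itself.

Let $\start({\bf x},{\bf v},N)$ hold in each of the following cases:
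\begin{itemize}
\item $N\leq0$;
\item $\bf x$ is a wide solution;
\item relative to some $q_1,\dots,q_c$, some coded sequence of length $N>0$
  denotes a strictly increasing sequence of solutions that begins
  with~$\bf x$.
\end{itemize}
This relation is definable in~$\BB'$. The first axiom of~$D_0$ is clearly
true. The second is true because the trace of a solution that is not wide has
at most~$c$ distinct members, so that this solution can be named.

Consider the third axiom. If~$\bf x$ is not a solution, then both sides of
the equivalence are false. If~$\bf x$ is a wide solution, then both are true,
by the claim above. Suppose that~$\bf x$ is a solution that is not wide. Then
no greater solution is wide. From left to right, remove the first member of
the sequence. From right to left, we are given a coded increasing sequence
of~$N$ solutions greater than~$\bf x$. Choose $q'_1,\dots,q'_c$ that include
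all elements in the traces of the solutions ${\bf u}\geq{\bf x}$. Change the
numbers~$h$ so that the same sequence is denoted relative to this list, and
add a name for~$\bf x$ in front. Thus $D_0$ holds.

\emph{Step~3: the remaining predicates.} If $|\bfv|<k$, define $\atl$ and
$\atm$ by~$D_1$. Let~$n$ be a standard positive integer. Repeated use
of~$D_0$ shows that there are at least~$n$ solutions iff
$\start({\bf x},{\bf v},N)$ holds for some~$\bf x$ and some $N\geq n$.
Moreover, $\start({\bf x},{\bf v},0)$ always holds, and a precomputed term
that is greater than all numerals remains so in~$\NN^*$. It follows that
these predicates satisfy $\Defs$.

If $|\bfv|\geq k$, then the derivation uses no axioms from $D_0$ or~$D_1$ for
the predicate. Let $\start$ be empty. Define $\atl(\bfv,Y)$ and
$\atm(\bfv,Y)$ by
$$\bigvee_r\bigl(Y=r\land\exists_{\geq r}\bfx F\bigr)\qquad\hbox{and}\qquad
\bigvee_r\bigl(Y=r\land\exists_{\leq r}\bfx F\bigr),$$
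where~$r$ ranges over the finitely many precomputed terms that occur in the
derivation. These include~$\num0$. Now~$\II$ satisfies all axioms used in the
derivation, and the translation of $\co\{E\}\leq\num0$ says in~$\II$ that~$E$
has no solutions.

\emph{Step~4: the programs.} In~$\BB_n$, the condition $C(x,{\bf v})$ means
that~$\bf v$ is a full tuple of some level and~$x$ belongs to its fiber. The
fiber is ordered by position. The solutions required by the constraints can
be found as follows.
\begin{itemize}
\item For~(\ref{p1}), if~$X'$ has position~$j$, take the point in
  position $j+1$ in the fiber of~$\bfw$.
\item For~(\ref{p2}), let~$Z$ have level $\ell\leq n-2$. Take as~$Y$ the
  point in position~2 in the fiber of~$\bfw$, as~$\bfv$ any full tuple of
  level $\ell+1$, and as~$X$ the first point of its fiber.
\item For~(\ref{p3}), if~$Y$ has position~$j$, take $U'=\num{n-j}$.
\end{itemize}
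For each~$\ell$, the inequality $\ell\leq n-2$ holds for almost all~$n$. The
levels of these witnesses exceed the levels of the given elements by at
most~1. By {\L}o\'s's theorem, the required solutions exist in~$\BB'$.
So~$\II$ satisfies $\tau^*(\Pi_k)$. On the other hand, the first point of any
fiber of level~0 has a nonnegative integer of~$\NN^*$ as its rank. So~$\II$
violates~(\ref{p4}).

\medskip\noindent\emph{Proof of Theorem~\ref{thm:noverify}}

\noindent
Apply Lemma~\ref{lem:insert} to the axioms from \emph{Std} that are used in a
derivation of $G\lrar\tau^*(R_{k,m})$. The enlarged order is rich. All axioms
used in the derivation are true in every standard interpretation for that
order, if $\start$ is given its intended meaning. So~$G$ and
$\tau^*(R_{k,m})$ have the same truth value in each of these interpretations.
The proof of Theorem~\ref{thm:lower} shows that this is impossible if all
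counting predicates in~$G$ have shapes less than $(k,m)$.

\section{Related Work}\label{sec:rw}

The closest earlier result is the comparison of $\HTAD$ with~$\HTC$ by
Fandinno and Lifschitz \citeyear{fl25}. Their example has a variable bound,
and they explain the advantage of~$\HTC$ by the fact that each axiom in
$\Defs$ speaks about one specific bound. Theorem~\ref{thm:proofs} separates
the two systems on programs to which this explanation does not apply, and it
places infinitely many systems strictly between them. It is a statement about
finite derivations from the axioms listed in Section~\ref{sec:systems}. The
system with infinitary rules from the same paper is complete for strong
equivalence.

Fandinno et al.\ \citeyear{fhl22} and Fandinno and Hansen \citeyear{fh25}
translate aggregates into languages with additional sorts for tuples and for
sets of tuples. Theorem~\ref{thm:lower} does not apply to those languages. It
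is a lower bound for the two-sorted signature~$\sigma_1$. For $k\geq1$, its
proof uses infinite sets of atoms, which the definition of strong equivalence
permits.

Restrictions on counting have been studied also for finite structures.
Benedikt and Keisler \citeyear{bk97} showed, using nonstandard models, that
an operator counting elements cannot express an operator counting the values
of a numerical term. Hella \citeyear{hel96} proved an arity hierarchy for
generalized quantifiers. Grohe and Schweikardt \citeyear{gs18} obtained
efficient query evaluation on sparse databases by allowing only one free
variable in a cardinality condition. The use of order and arithmetic to
reduce counting tuples to counting elements, which underlies
Theorem~\ref{thm:upper}, is familiar from descriptive complexity
\cite{bis90}. Mackereth and Avigad \citeyear{ma23} showed that adding a
cardinality operator with values in a separate sort is not conservative over
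second-order logic. In Theorem~\ref{thm:proofs}, by contrast, the weaker
system already contains all true first-order arithmetic and full induction.

Several tools in our proofs are classical. Lemma~\ref{lem:comp} is a
composition argument in the style of Feferman and Vaught \citeyear{fv59}. The
words in Lemma~\ref{lem:words} follow the Prouhet--Thue--Morse construction
\cite{as99}, and the commutator calculation is of the kind used for semigroup
identities of nilpotent groups \cite{nt63}. Lemma~\ref{lem:model}(a) adapts
the idea of locality \cite{gai82} to an ordered sequence of levels.

\end{document}
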